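# Cost of Sensing in Optimal Control: Undecidability for a Stable Single-Input Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sensing-cost problem, a predefined state feedback acts only while the sensors are on, and sensing time is charged along with a quadratic state cost. For stable loops that satisfy a commutation condition and a sign condition, Tran, Ngo and Das obtained a quadratic test for whether sensing pays, and an optimal schedule with at most one switch. This paper shows that no general test exists without commutation. We construct one stable, controllable, single-input loop, with rational data and a rank-one state weight, for which no algorithm can decide from the rational initial state whether sensing lowers the infinite-horizon cost. For the same loop, the number of switches needed to lower the cost has no computable bound, and the local optimality of a Pontryagin extremal without singular intervals is undecidable. The results carry over to the formulation in which the input is held constant while the sensors are off. The loop has very high order, and the results concern exact rather than approximate optimality.

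## 1. Introduction

When sensors are expensive to operate, the first design question is whether to turn them on at all. The second is how often to switch them. Tran, Ngo and Das [1] pose both questions for Linear Time-Invariant (LTI) systems by adding the net sensing duration to the performance index. Pontryagin's Minimum Principle then yields a switching law and a Two-Point Boundary Value Problem (TPBVP).

Their analytical solution for a predefined gain $K$ rests on three conditions: $A$ and $A-BK$ are Hurwitz, $A$ commutes with $BK$, and $QBK\ge0$. Sensing then pays when a quadratic form in the initial state exceeds the sensing-cost weight, and one switch suffices. For a single input and $K\neq0$, however, commutation makes $B$ an eigenvector of $A$. This excludes every controllable plant of order two or more. We ask whether some other description covers these plants.

Some related problems have satisfactory answers. Minimizing the on-time of a bounded input reduces to a convex problem under a normality condition [2], and second-order conditions certify nondegenerate extremals with switchings [3, 4]. In the negative direction, boundedness of the products of two matrices is undecidable [5]. So are uniform stability of continuous-time switched linear systems with three modes [6] and membership in matrix-exponential semigroups [7]. Those results use general matrices and unlimited time. Here there are two modes, their difference has rank one and is arbitrarily small, stability is automatic, and all useful sensing takes place in a fixed bounded interval.

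This paper makes three contributions:

1. We show that every recursively enumerable set is encoded in the initial states for which sensing pays, for a suitable stable single-input loop. The loop satisfies both of the conditions of [1] other than commutation.
2. We deduce that global optimality, local optimality and the single-switch property are undecidable, and that the required number of switches has no computable bound.
3. We identify the mechanism. Short sensing pulses can arrange themselves into finite lattices whose cost detects whether a continuous parameter is an integer.

Several ideas are borrowed. Testing a Diophantine equation with a penalty that vanishes at the integers goes back to Richardson [8], and Hatami and Norine [9] obtained such a penalty from an extremal problem. Murty and Kabadi [10] used quadratic forms on nonnegative vectors to show that local optimality is hard to check. The splitting of a kernel into a positive definite part and a nonnegative part follows Cohn and Elkies [11]. The Fourier test in Lemma 2 is the one used for tilings by de Bruijn [12].

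Section 2 states the problem and the main theorem. Section 3 develops two tools, and Section 4 constructs the loop. Section 5 gives the consequences, and Section 6 concludes.

## 2. Problem Statement

Consider the single-input system and cost functional of [1, Sections 3.2 and 4],

$$
\dot X=(A-zBK)X,\quad X(0)=X_0,\qquad J(z)=\int_0^\infty\left(X^TQX+sz\right)dt. \tag{1}
$$

A *schedule* is a measurable function $z$ with values in $\{0,1\}$. A *relaxed schedule* takes values in $[0,1]$. Functions that agree almost everywhere are identified. We say that *sensing pays* if $J(z)<J(0)$ for some schedule. The switching law of [1] selects $z=0$ when $\lambda^TBKX<s$, where $\lambda$ is the co-state.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [13]. For every recursively enumerable set $\mathcal R$ of positive integers, there is an integer polynomial $D(k_1,\dots,k_d)$ such that

$$
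N\in\mathcal R\iff D\text{ has a zero in positive integers with }k_1=N. \tag{2}
$$

For $N\in\mathcal R$, let $Z(N)\ge N$ be the least value of $\max_i k_i$ over these zeros.

**Theorem 1.** *Let $\mathcal R$ and $D$ satisfy Eq.(2). There exist an order $n$, a rational gain $K$, a rational weight $Q\ge0$ of rank one, and a polynomial curve $X_0(\cdot)$ with rational coefficients such that, for*

$$
A=-\mathrm{diag}(1,\dots,n),\qquad B=[1\ \cdots\ 1]^T,\qquad s=1, \tag{3}
$$

*the following hold from the initial state $X_0(1/N)$, for every positive integer $N$:*

1. *$A-BK$ is Hurwitz and $QB=0$. Along $z\equiv0$ we have $\lambda^TBKX\le s$, with equality at only finitely many instants.*
2. *If $N\notin\mathcal R$, then $J(z)>J(0)$ for every nonzero relaxed schedule.*
3. *If $N\in\mathcal R$, there are schedules with finitely many switches and arbitrarily small net sensing duration for which $J(z)<J(0)$. Every schedule with $J(z)<J(0)$ has at least $(Z(N)-7)/2$ switches.*

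*The norm of $K$ can be made arbitrarily small without changing $n$.*

The plant in Eq.(3) is a controllable bank of first-order lags. Only its initial state depends on $N$.

## 3. Theoretical Development

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Measures are finite, nonnegative and compactly supported, and $\|\mu\|$ denotes total mass.

### 3.1 The Cost as a Quadratic Form in the Input

Let $s=1$ and $Q=\epsilon E^TE$, where $\epsilon>0$ and $E$ is a row vector. Put $y=-KX$, so that the input is $u=zy$. Define

$$
\begin{gathered}
r(t)=-Ke^{At}X_0,\qquad 2\epsilon g(t)=-Ke^{At}B,\qquad \beta(t)=Ee^{At}B,\\
\gamma(t)=\int_0^\infty\beta(x)\beta(t+x)\,dx,\qquad
p(t)=2\epsilon\int_0^\infty\beta(x)Ee^{A(t+x)}X_0\,dx .
\end{gathered} \tag{4}
$$

Variation of constants gives $y=r+2\epsilon\,g*u$ and

$$
J(z)-J(0)=\int(z+pu)\,dt+\epsilon\iint\gamma(|t-t'|)u(t)u(t')\,dt\,dt'. \tag{5}
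$$

Assuming $r>0$, define

$$
\ell=\frac1r+p,\qquad
\kappa(t,t')=\gamma(|t-t'|)-\frac{g(|t-t'|)}{r(\max(t,t'))^2},\qquad
\mathcal Q(\mu)=\iint\kappa\,d\mu\,d\mu .
$$

**Lemma 1.** *If $r>0$ and the relaxed schedule $z$ has bounded support, then*

$$
J(z)-J(0)=\int\ell u\,dt+\epsilon\,\mathcal Q(u\,dt)+\int z\,\frac{(y-r)^2}{r^2}\,dt. \tag{6}
$$

**Proof:** Substitute the identity $z=u/r-u(y-r)/r^2+z(y-r)^2/r^2$ into Eq.(5). $\square$

#### Observations

The last term of Eq.(6) is nonnegative, and it is of third order for short pulses. We will arrange that $u\ge0$ and that $\ell\ge0$ has finitely many zeros. Whether sensing pays is then governed by $\mathcal Q$ on measures concentrated near those zeros.

### 3.2 A Quadratic Functional that Detects Integers

Define the polynomials

$$
H(x)=x^3(1-x^2)^2,\qquad
U(x)=H(x+\tfrac12)-H(x-\tfrac12)=(x^2-\tfrac14)^2(7x^2+\tfrac94).
$$

For real $k\ge1$, let

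$$
\mathcal I_k(\mu)=-\iint\left(21|x-x'|^5+15|x-x'|^3\right)d\mu\,d\mu+\int\left(U(x)+U(k-x)\right)d\mu-H(k).
$$

The target moments and the deviations from them are

$$
(\bar M_0,\bar M_1,\bar M_2)(k)=\left(k,\ \tfrac{k^2}2,\ \tfrac{k^3}3-\tfrac k{12}\right),\qquad
\delta_l=\int x^l\,d\mu-\bar M_l(k),\quad l=0,1,2.
$$

We call $\mu$ *flat* on an open interval if it has a density there whose supremum is at most twice its infimum. The zero density is flat.

**Lemma 2.** *There are absolute constants $c_0,C>0$ such that*

$$
\mathcal I_k(\mu)\ge c_0\frac{\sin^2\pi k}{k}-C|\delta|\,G,\qquad G=k^6+\int(1+|x|^5)\,d\mu. \tag{7}
$$

*If $\mu$ is flat on an interval of length two in $[0,k]$, the first term on the right may be replaced by $c_0$. If $k$ is an integer and $\mu$ has unit atoms at $\frac12,\frac32,\dots,k-\frac12$ and no other mass, then $\delta=0$ and $\mathcal I_k(\mu)=0$.*

**Proof:** Let $\mathcal B$ be the bilinear form with kernel

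$$
-\tfrac12H''(|x-x'|)=-21|x-x'|^5+20|x-x'|^3-3|x-x'|.
$$

Integrating twice gives

$$
2\mathcal B(\mathbf 1_{[a,b]},\mathbf 1_{[a',b']})=H(|a-a'|)+H(|b-b'|)-H(|b-a'|)-H(|a-b'|).
$$

In particular, two unit intervals whose centers are a distance $t$ apart give $\mathcal B=-21t^5-15t^3-H((1-t)_+)$.

Put $\sigma(x)=\mu([x-\frac12,x+\frac12])-\mathbf 1_{[0,k]}(x)$. Expanding $\mathcal B(\sigma,\sigma)$ yields

$$
\mathcal I_k(\mu)=\mathcal B(\sigma,\sigma)+\iint H\big((1-|x-x'|)_+\big)\,d\mu\,d\mu+\Psi. \tag{8}
$$

Here $\Psi=\int(\psi(x)+\psi(k-x))\,d\mu$, where

$$
\psi(x)=\begin{cases}0,&x\ge\frac12,\\ 2H(\frac12-x),&|x|\le\frac12,\\ 2U(x),&x\le-\frac12.\end{cases}
$$

The last two terms of Eq.(8) are nonnegative. The first three moments of $\sigma$ are $\delta_0$, $\delta_1$ and $\delta_2+\delta_0/12$. For the stated atomic measure, $\sigma=0$ almost everywhere and all three terms vanish. This proves the last assertion.

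In general, let $\sigma_0$ be the function that is quadratic on $[-1,0]$, zero elsewhere, and has the same first three moments as $\sigma$. Then $|\sigma_0|\le C|\delta|\le CG$. The first three primitives $F_1,F_2,F_3$ of $\sigma-\sigma_0$ have compact support. Integration by parts gives

$$
\mathcal B(\sigma-\sigma_0,\sigma-\sigma_0)=5040\|F_3\|_2^2+240\|F_2\|_2^2+6\|F_1\|_2^2 .
$$

Consequently,

$$
\mathcal B(\sigma,\sigma)\ge6\|F_1\|_2^2-C|\delta|G. \tag{9}
$$

Now integrate $\sigma$ against $\varphi(x)e^{2\pi ix}$, where $\varphi$ is the piecewise linear cutoff equal to $1$ on $[-2,k+2]$ and to $0$ outside $[-3,k+3]$. Mass of $\mu$ in $[-\frac32,k+\frac32]$ contributes nothing, because $e^{2\pi ix}$ has zero mean on unit intervals. The remaining mass is at most $\Psi$. Hence

$$
|\sin\pi k|\le C\left(\sqrt k\,\|F_1\|_2+|\delta|+\Psi\right).
$$

Since $|\sin\pi k|\le1$, it follows that $\sin^2\pi k\le C(k\|F_1\|_2^2+|\delta|+\Psi)$. Together with Eqs.(8) and (9), this proves Eq.(7).

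Finally, suppose that $\mu$ is flat on an interval of length two in $[0,k]$. If its density is at most $\frac12$ there, then $F_1'\le-\frac12$ on the middle unit interval, so $\|F_1\|_2^2\ge c$. Otherwise its density is at least $\frac14$, and the middle term of Eq.(8) is at least $c$. $\square$

## 4. Infinite Time Case: Construction of the Loop

We use two groups of pulses. Those in the first group form one lattice for each variable of $D$. Those in the second act as continuous parameters that set the lengths of the lattices.

### 4.1 Sites and Taylor Coefficients

Let $q\ge6$ be an integer bound on the degree of $D$, and put

$$
L=16q+242,\qquad \mathcal G=\{0,1,\dots,4L\}^{d+1}.
$$

The *sites* are the times $2^j\ln2$, for $1\le j\le d+|\mathcal G|$. The first $d$ are the *lattice sites* $t_1,\dots,t_d$. The others are the *parameter sites* $t_a$, labeled by $a\in\mathcal G$ with $\mathbf 0$ first. We write $a>b$ when $t_a>t_b$.

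The positive differences between sites are distinct, and $e^{-t}$ is rational at every site and every difference. The *window* of a site is the interval of radius $\rho$ about it, with local time $\tau$. For a measure $\mu$ on the windows, $\mu_i$ and $\mu_a$ denote its pieces in local time.

We write $\simeq$ for equality up to $O(\tau^{6L+1})$. By Hermite interpolation in the variable $e^{-t}$, such Taylor data at $J_0$ distinct points can be matched by a combination of any $(6L+1)J_0$ consecutive exponentials $e^{-jt}$. At our points, the coefficients depend on the data through a rational linear map.

Set $n_1=(6L+2)(d+|\mathcal G|)+1$ and

$$
\beta(t)=\sum_{j=n_1+1}^{2n_1-1}\left(e^{-jt}-e^{-2n_1t}\right).
$$

Then $\beta(0)=0$, $\beta'(0)>0$, and $\beta>0$ for $t>0$. The function $\gamma$ of Eq.(4) is positive and is a rational polynomial in $e^{-t}$. Integration by parts gives

$$
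\gamma(t)=\gamma_0-\gamma_2t^2+\gamma_3t^3+O(t^4),\qquad
\gamma_0=\int\beta^2,\quad\gamma_2=\tfrac12\int\beta'^2,\quad\gamma_3=\tfrac1{12}\beta'(0)^2 .
$$

Let $\alpha(t)=\gamma_0-\gamma_2t^2+(\gamma_2^2/\gamma_0)t^4-21t^5$. We will choose $g$ and $r>0$ so that

$$
\begin{aligned}
(\gamma-g)(\tau)&\simeq\alpha(\tau),&(\gamma-g)(t_a-t_b+\tau)&\simeq\phi_{ab}(\tau),\\
(\gamma-g)(t_i-t_j+\tau)&\simeq0,&(\gamma-g)(t_a-t_i+\tau)&\simeq f_{ai}(\tau),\\
r(t_i+\tau)^{-2}&\simeq1+15\tau^4/\gamma_3,&r(t_a+\tau)^{-2}&\simeq1+\omega_a(\tau).
\end{aligned} \tag{10}
$$

Here $i>j$ and $a>b$, and the polynomials $\phi_{ab},f_{ai},\omega_a$ are chosen in Section 4.3.

All data will be either independent of $N$ or polynomial in $1/N\in[0,1]$. Remainder constants are therefore uniform in $N$. None of the choices of polynomials depends on these constants.

### 4.2 Lattice Sites

Let $\mathcal Q_1$ be the restriction of $\mathcal Q$ to the lattice windows, and let $m_*=\sum_i\|\mu_i\|$. The left column of Eq.(10) gives $g(t)=\gamma_3t^3+O(t^4)$. With $\varrho=|\tau|+|\tau'|$, it also gives

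$$
\begin{aligned}
\kappa(t_i+\tau,t_j+\tau')={}&S_{ij}(\tau,\tau')-\mathbf 1_{i=j}\left(21|\tau-\tau'|^5+15\max(\tau,\tau')^4|\tau-\tau'|^3\right)\\
&+O\left(\varrho^{11}+\varrho^5|\tau-\tau'|^3\right).
\end{aligned} \tag{11}
$$

The $S_{ij}$ are rational polynomials determined by $\gamma$. Specifically, $S_{ii}$ is the even part of $\alpha$ evaluated at $\tau-\tau'$. For $i>j$, $S_{ij}$ is the Taylor polynomial of degree ten of $-15\tau^4\gamma(t_i-t_j+\tau-\tau')/\gamma_3$, and $S_{ji}$ is obtained by symmetry.

The coefficients of $\tau^l\tau'^{l'}$ with $l,l'\le2$ thus form a block diagonal matrix. Each block is

$$
\begin{bmatrix}\gamma_0&0&-\gamma_2\\0&2\gamma_2&0\\-\gamma_2&0&6\gamma_2^2/\gamma_0\end{bmatrix}>0. \tag{12}
$$

Also, $\mathcal Q_1(\mu)\ge cm_*^2$ for small $\rho$, since $\kappa(t_i,t_j)=\gamma_0\mathbf 1_{i=j}$.

**Lemma 3.** *Let $\theta=(\theta_0,\dots,\theta_d)$. There are rational polynomials $\Phi_i(\tau,\theta)$ and $P(\theta,1/N)$, divisible by $\theta_0$ and determined by $D$ and the $S_{ij}$, such that*

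$$
\mathcal E(\theta,\mu)=\mathcal Q_1(\mu)+\sum_i\int\Phi_i\,d\mu_i+P
$$

*has the following properties:*

1. *Suppose that $\rho$ and $|\theta|$ are below a constant independent of $N$, and that $\mathcal E(\theta,\mu)<0$. Then $N\in\mathcal R$. Moreover, some $\mu_i$ fails to be flat on each of at least $(Z(N)-3)/2$ disjoint open intervals.*
2. *If $N\in\mathcal R$, there is a sequence of nonzero $\theta\to0$, with measures $\mu$, such that $\mathcal E(\theta,\mu)\le-c|\theta|^{L-2}$. Each $\mu_i$ has bounded mass and consists of a fixed number of atoms in $|\tau|\le C|\theta|^4$, at least $c|\theta|^8$ apart. These constants may depend on $N$.*

**Proof:** For $\theta_0\ne0$, put

$$
\xi=\theta_0^4,\quad h=\xi^2,\quad x=\frac{\tau-\xi}{h},\quad k_i=1+\frac{\theta_i^2}{\theta_0^2},\quad\bar k=\sum_{i=1}^dk_i .
$$

We regard each $\mu_i$ as a measure in the variable $x$. Let

$$
M_{il}=\int x^l\,d\mu_i,\qquad \Gamma=\sum_i\int(1+x^{12})\,d\mu_i .
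$$

Expand $S_{ij}$ about $(\xi,\xi)$ and retain the terms of total degree at most five. Equation (11) becomes

$$
\mathcal Q_1(\mu)=S[M]-h^5\sum_i\iint\left(21|x-x'|^5+15|x-x'|^3\right)d\mu_i\,d\mu_i+O(\xi h^5m_*\Gamma), \tag{13}
$$

where

$$
S[M]=\sum_{i,j}\ \sum_{l+l'\le5}s_{il,jl'}(\xi)\,h^{l+l'}M_{il}M_{jl'}
$$

and the $s_{il,jl'}$ are rational polynomials. Indeed, every discarded term of the kernel is $O(\xi^{11}(1+|x|+|x'|)^{11})$.

Set $\delta_{il}=M_{il}-\bar M_l(k_i)$ for $l\le2$, and $\delta_{il}=M_{il}$ for $l=3,4,5$. For a small rational $\eta>0$, depending only on $D$, define

$$
W=\eta N^{-2}\bar k^{-2q-1}\left[(k_1-N)^2+D(k)^2-\tfrac14\right]
$$

and

$$
\begin{aligned}
\mathcal E^0={}&\mathcal Q_1(\mu)-S[M]+S[\delta]\\
&+h^5\Big[\sum_i\Big(\int(U(x)+U(k_i-x))\,d\mu_i-H(k_i)\Big)+W+\theta_0^2\bar k^{12}(1+\Gamma)\Big].
\end{aligned}
$$

The difference $\mathcal E^0-\mathcal Q_1$ is affine in $\mu$. Its coefficients involve $h^{-1}$ to degree at most $12$, the $k_i$ to degree at most $2q$, and the denominator $\bar k^{2q+1}$. The factor $\Lambda_0=\theta_0^{8q+100}\bar k^{2q+1}$ clears all denominators and leaves a factor $\theta_0$. Hence

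$$
\mathcal E(\theta,\mu):=\Lambda_0^2\,\mathcal E^0(\theta,\mu/\Lambda_0)
$$

has the required form. At $\theta_0=0$ it reduces to $\mathcal Q_1\ge0$, so it suffices to study $\mathcal E^0$. By Eq.(13),

$$
\mathcal E^0=S[\delta]+h^5\Big[\sum_i\mathcal I_{k_i}(\mu_i)+W+\theta_0^2\bar k^{12}(1+\Gamma)+O(\xi m_*\Gamma)\Big]. \tag{14}
$$

**Proof for (1):** Suppose $\mathcal E^0<0$. Since $|hx|\le1$ on the windows and $U\ge0$, the definition of $\mathcal E^0$ gives

$$
\mathcal E^0\ge cm_*^2-C\bar k^3m_*-C\bar k^7 .
$$

Thus $m_*\le C\bar k^4$. Define

$$
G=\bar k^6+\sum_i\int(1+|x|^5)\,d\mu_i,\qquad \Delta^2=\sum_i\sum_{l\le2}h^{2l}\delta_{il}^2 .
$$

The Cauchy–Schwarz inequality gives $G^2\le C\bar k^{12}(1+\Gamma)$.

Every term of $S[\delta]$ has a factor of order $l\le2$. By Eq.(12) and continuity in $\xi$,

$$
S[\delta]\ge c\Delta^2-Ch^3\Delta G .
$$

The error in Eq.(7), multiplied by $h^5$, is also at most $Ch^3\Delta G$. Now $c\Delta^2-Ch^3\Delta G\ge-Ch^6G^2$, and both $h$ and $\xi$ are $o(\theta_0^2)$. The term $\theta_0^2\bar k^{12}(1+\Gamma)$ in Eq.(14) therefore absorbs all the errors. We obtain

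$$
c_0\sum_i\frac{\sin^2\pi k_i}{k_i}<-W\le\eta\,\bar k^{-2q-1}. \tag{15}
$$

In particular $W<0$, so $|k_1-N|<\frac12$ and $|D(k)|<\frac12$. Let $k^*$ be a nearest integer point to $k$. Its entries are positive, and $k_1^*=N$.

If $D(k^*)\ne0$, the mean value theorem gives $|k-k^*|\ge c\bar k^{-q}$, with $c$ depending only on $D$. This contradicts Eq.(15) for small $\eta$. Hence $D(k^*)=0$ and $N\in\mathcal R$.

Taking also $\eta<c_0$, the second assertion of Lemma 2 shows that $\mu_i$ is not flat on any interval of length two in $[0,k_i]$. There are at least $(k_i^*-3)/2$ disjoint open intervals of this kind, and $\max_ik_i^*\ge Z(N)$.

**Proof for (2):** Let $k$ be a zero as in Eq.(2). Take $\theta_i=\theta_0\sqrt{k_i-1}$, and use the atomic measures of Lemma 2. Then $S[\delta]=0$, and Eq.(14) gives $\mathcal E^0=h^5(W+o(1))$ as $\theta_0\to0$, where $W<0$ is constant. Finally, $\Lambda_0^2h^5$ is a positive constant times $|\theta|^{L-2}$. $\square$

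### 4.3 Parameter Sites

We now produce $\theta$, $\Phi_i$ and $P$ from the second group of pulses. We use the following spanning property:

$$
\{(a\cdot\theta-\tau)^j:a\in\mathcal G\}\text{ spans the homogeneous polynomials of degree }j\le4L\text{ in }(\tau,\theta). \tag{16}
$$

It holds because the monomials in $a$ of degree at most $4L$ are linearly independent on $\mathcal G$.

**Choice of $\phi_{ab}$.** Consider atoms of masses $w_a$ at positions $\tau_a$, with $w_{\mathbf 0}=1$ and $\tau_{\mathbf 0}=0$. Put

$$
\mathcal F=\gamma_0\sum_aw_a^2+2\sum_{a>b}w_aw_b\,\phi_{ab}(\tau_a-\tau_b).
$$

Let $\Omega$ be the orthogonal projection of $\mathbb R^{\mathcal G}$ whose kernel consists of the affine functions of $a$. It is rational, its rows sum to zero, and $\Omega_{aa}>0$. Choose a rational $b_0$ with $b_0\Omega_{aa}>\gamma_2$ for all $a$, and start with

$$
\phi_{ab}(t)=-\frac{\gamma_0}{|\mathcal G|-1}-b_0\Omega_{ab}t^2 .
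$$

Up to terms of third order in $(w-1,\tau)$,

$$
\mathcal F=\frac{\gamma_0}{|\mathcal G|-1}\sum_{a>b}(w_a-w_b)^2+2b_0\,\tau^T\Omega\tau. \tag{17}
$$

Let $\theta$ list the positions $\tau_a$ at the $d+1$ unit vectors $a$. Let $\zeta$ list the $w_a-1$ for $a\ne\mathbf 0$, together with $\tau_a-a\cdot\theta$ for the remaining nonzero $a$. In the coordinates $(\theta,\zeta)$, Eq.(17) is a positive definite form in $\zeta$ alone.

The implicit function theorem gives an analytic minimizer $\zeta^*(\theta)=O(|\theta|^2)$ with rational Taylor coefficients. Near the origin,

$$
\mathcal F\ge R(\theta)+c|\zeta-\zeta^*(\theta)|^2,\qquad R(\theta):=\mathcal F(\theta,\zeta^*(\theta))=O(|\theta|^3). \tag{18}
$$

Suppose that the lowest term of $R$ has degree $j$, where $3\le j\le4L$. By Eq.(16) at $\tau=0$, this term equals $-2\sum_{a\ne\mathbf 0}c_a(a\cdot\theta)^j$ for rational $c_a$. Add $c_at^j$ to $\phi_{a\mathbf 0}$.

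The change in $\mathcal F$ at the old minimizer cancels that term, up to $O(|\theta|^{j+1})$. The minimizer moves by $O(|\theta|^{j-1})$, which changes the minimum by a further $O(|\theta|^{2j-2})$. Hence the new $R$ is $O(|\theta|^{j+1})$, and Eq.(17) is unaffected. After finitely many steps,

$$
R(\theta)=O(|\theta|^{4L}).
$$

We denote the final minimizing masses and positions by $w_a^*=1+O(|\theta|^2)$ and $\tau_a^*=a\cdot\theta+O(|\theta|^2)$.

**Choice of $f_{ai}$ and $g$.** Applying Eq.(16) one degree at a time, we find rational polynomials $f_{ai}(t)=O(t^L)$ with

$$
2\sum_aw_a^*f_{ai}(\tau_a^*-\tau)=|\theta|^L\Phi_i(\tau,\theta)+O\big((|\tau|+|\theta|)^{4L}\big). \tag{19}
$$

Choose $g=\sum_{j=1}^ng_je^{-jt}$ with $g_j=1$ for $j\le n_1$ and $g_j=0$ for $n_1<j\le2n_1$. The remaining coefficients are chosen to satisfy the conditions on $g$ in Eq.(10). This fixes $n$ and $g$, independently of $N$.

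**Choice of $\omega_a$ and $r$.** For $a\ne\mathbf 0$, put

$$
G_a(\theta)=\sum_{b<a}w_b^*\,g(t_a-t_b+\tau_a^*-\tau_b^*).
$$

Since $g(t_a-t_b)=\gamma(t_a-t_b)+\gamma_0/(|\mathcal G|-1)>0$, we have $G_a(0)>0$. Take $\omega_{\mathbf 0}=0$. Since $P$ vanishes at $\theta=0$, the same matching argument gives polynomials $\omega_a(t)=O(t^{2L+1})$ with

$$
-2\sum_{a\ne\mathbf 0}w_a^*G_a(\theta)\,\omega_a(\tau_a^*)=|\theta|^{2L}\left(P+|\theta|^L\right)+O(|\theta|^{4L}). \tag{20}
$$

Their coefficients are rational polynomials in $1/N$.

Interpolate the Taylor data of $r$ in Eq.(10), using exponents $1,\dots,n_1$. To make $r$ positive for all $t\ge0$ and all $N$, add a large rational multiple of $e^{-t}\chi(t)$, where

$$
\chi(t)=\prod_{\text{sites }t'}\big(e^{-t}-e^{-t'}\big)^{6L+2}.
$$

This leaves the Taylor data unchanged. It succeeds because $r$ is already positive near the sites, uniformly in $N$, and $\chi$ is bounded below elsewhere.

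The next lemma compares $\mathcal Q$ with the linear penalty

$$
\mathcal L(\mu)=\sum_i\int\tau^{2L-2}\,d\mu_i+\int\tau^2\,d\mu_{\mathbf 0}+\sum_{a\ne\mathbf 0}\int\tau^{6L}\,d\mu_a. \tag{21}
$$

**Lemma 4.**

1. *For all sufficiently small $\rho$, there is $C_1$, independent of $N$, with the following property. If $\mu$ is supported on the windows and $\mathcal Q(\mu)+C_1\|\mu\|\mathcal L(\mu)<0$, then the conclusions of Lemma 3(1) hold.*
2. *Let $N\in\mathcal R$, and let $(\theta,\hat\mu)$ be the sequence in Lemma 3(2). For $m>0$, let $\mu_a$ be an atom of mass $mw_a^*$ at $\tau_a^*$, and let $\mu_i=m|\theta|^L\hat\mu_i$. Then $\mathcal Q(\mu)\le-cm^2|\theta|^{3L-2}$ for small $\theta$.*

**Proof for (1):** Evaluating the kernel at the sites gives

$$
\mathcal Q(\mu)=\gamma_0\sum_i\|\mu_i\|^2+\frac{\gamma_0}{|\mathcal G|-1}\sum_{a>b}\left(\|\mu_a\|-\|\mu_b\|\right)^2+O(\rho\|\mu\|^2).
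$$

Since $\mathcal Q(\mu)<0$, we have $m:=\|\mu_{\mathbf 0}\|>0$, $m_*\le m$, and $w_a:=\|\mu_a\|/m=1+O(\sqrt\rho)$.

Let $\bar\tau_a$ and $v_a$ be the mean and variance of the normalized measure $\mu_a$. The masses $w_a$ and positions $\bar\tau_a-\bar\tau_{\mathbf 0}$ determine coordinates $(\theta,\zeta)$, with $|\theta|\le C\rho$. Put

$$
\Lambda=m|\theta|^L,\qquad \Pi=|\zeta-\zeta^*(\theta)|^2+\bar\tau_{\mathbf 0}^2+\sum_av_a .
$$

Then

$$
|w_a-w_a^*|^2\le\Pi,\qquad\int(\tau-\tau_a^*)^2\,d\mu_a\le Cm\Pi. \tag{22}
$$

Extend $g$ by zero to negative arguments. It remains Lipschitz, since $g(0)=0$. By Eq.(10),

$$
\mathcal Q=\mathcal Q_1+\mathcal Q_2+\mathcal Q_3+\mathcal Q_4+O(\|\mu\|\mathcal L).
$$

Here $\mathcal Q_2$ is the form on the parameter windows with kernels $\alpha(|\tau-\tau'|)$ and $\phi_{ab}(\tau-\tau')$, and

$$
\begin{aligned}
\mathcal Q_3&=2\sum_{a,i}\iint f_{ai}(\tau'-\tau)\,d\mu_a(\tau')\,d\mu_i(\tau),\\
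\mathcal Q_4&=-2\sum_a\iint\omega_a(\tau)\,g(t_a+\tau-t')\,d\mu(t')\,d\mu_a(\tau).
\end{aligned}
$$

The kernels in $\mathcal Q_2$ are twice continuously differentiable. Taylor expansion about the means gives, as $\rho\to0$,

$$
\mathcal Q_2=m^2\Big[\mathcal F(\theta,\zeta)+2\sum_a\big(b_0\Omega_{aa}-\gamma_2+o(1)\big)v_a\Big].
$$

Since $m^2\bar\tau_{\mathbf 0}^2\le\|\mu\|\mathcal L$, Eq.(18) yields a constant $c_1>0$ such that

$$
\mathcal Q_2\ge c_1m^2\Pi-C\|\mu\|\mathcal L-Cm^2|\theta|^{4L}. \tag{23}
$$

A polynomial $f(t)=O(t^j)$ satisfies $|f(t+t')-f(t)|\le C(|t|^{j-1}|t'|+|t'|^j)$ on bounded sets. We use this inequality and Eq.(22) to replace each $\mu_a$ by an atom of mass $mw_a^*$ at $\tau_a^*$. Write $I_j=\sum_i\int(|\tau|+|\theta|)^j\,d\mu_i$. Equations (19) and (20) give

$$
\begin{aligned}
\mathcal Q_3&=\Lambda\sum_i\int\Phi_i\,d\mu_i+O\left(m\sqrt\Pi\,I_{L-1}+\rho m^2\Pi+mI_{4L}\right),\\
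\mathcal Q_4&=\Lambda^2\left(P+|\theta|^L\right)+O\left(m^2\sqrt\Pi\,|\theta|^{2L}+\rho m^2\Pi+mm_*|\theta|^{2L+1}+m^2|\theta|^{4L}\right).
\end{aligned}
$$

The term containing $mm_*$ accounts for the part of $\mathcal Q_4$ in which $t'$ lies in a lattice window.

We have

$$
I_{L-1}^2\le C\left(m_*\mathcal L+m_*^2|\theta|^{2L-2}\right),\qquad I_{4L}\le C\left(\mathcal L+m|\theta|^{4L}\right).
$$

Put $\hat{\mathcal E}=\mathcal Q_1+\Lambda\sum_i\int\Phi_i\,d\mu_i+\Lambda^2P$. For small $\rho$, Young's inequality now gives

$$
\left|\mathcal Q-\mathcal Q_2-\hat{\mathcal E}-\Lambda^2|\theta|^L\right|\le c_1m^2\Pi+C\|\mu\|\mathcal L+C|\theta|^{L+1}(\Lambda^2+m_*^2). \tag{24}
$$

Combining Eqs.(23) and (24), and taking $C_1$ large,

$$
0>\mathcal Q+C_1\|\mu\|\mathcal L\ge\hat{\mathcal E}+\Lambda^2|\theta|^L-C|\theta|^{L+1}(\Lambda^2+m_*^2). \tag{25}
$$

If $m_*\ge C_2\Lambda$ for a sufficiently large constant $C_2$, then $\hat{\mathcal E}\ge c(m_*^2+\Lambda^2)$, contradicting Eq.(25). Thus $m_*<C_2\Lambda$, and in particular $\Lambda>0$. The term $\Lambda^2|\theta|^L$ then absorbs the last term of Eq.(25), so $\hat{\mathcal E}<0$.

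Since $\hat{\mathcal E}=\Lambda^2\mathcal E(\theta,\mu/\Lambda)$, Lemma 3(1) applies. Flatness is unchanged by the factor $\Lambda$.

**Proof for (2):** The derivation of Eq.(24) applies to these measures as well. We have $\Pi=0$, $m_*=O(\Lambda)$, $\mathcal Q_2=m^2R(\theta)$, and $\mathcal L=O(m|\theta|^{6L})$. Therefore

$$
\mathcal Q(\mu)=\Lambda^2\left(\mathcal E(\theta,\hat\mu)+O(|\theta|^L)\right)\le-cm^2|\theta|^{3L-2}.\qquad\square
$$

### 4.4 Proof of Theorem 1

Choose $p$, using exponents $n_1+1,\dots,2n_1$, so that at each site $\ell=1/r+p$ agrees, in the sense of $\simeq$, with the corresponding integrand of Eq.(21). Then $\ell>0$ in punctured neighborhoods of the sites, and also for large $t$, since $1/r\to\infty$.

Adding a large rational multiple of $e^{-(n_1+1)t}\chi(t)$ makes $\ell>0$ everywhere except at the sites, for all values of $1/N$ in $[0,1]$. The coefficients of $r$ and $p$ are rational polynomials in $1/N$.

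Let $r_j,p_j,\beta_j$ denote the coefficients of $e^{-jt}$ in these functions. For a small rational $\epsilon>0$, take $A$ and $B$ from Eq.(3), and set

$$
E=[\beta_j],\qquad Q=\epsilon E^TE,\qquad K=-2\epsilon[g_j],
$$

$$
(X_0)_j=\frac1{2\epsilon}\begin{cases}
r_j,&j\le n_1,\\
p_j\Big/\Big(\beta_j\displaystyle\int_0^\infty\beta(x)e^{-jx}dx\Big),&n_1<j\le2n_1,\\
0,&j>2n_1 .
\end{cases}
$$

The denominators are nonzero rationals. Substitution into Eq.(4) returns exactly the chosen functions $r,g,\beta,p$, none of which depends on $\epsilon$.

**Proof for (1):** The matrix $A-BK$ is Hurwitz for small $\epsilon$, and $EB=\beta(0)=0$. Along $z\equiv0$ we have $B^T\lambda=p$ and $KX=-r$. Hence $s-\lambda^TBKX=r\ell$, which is positive except at the sites.

**Proof for (2):** For small $\epsilon$, Gronwall's inequality gives $|y(t)|\le Ce^{-t/2}$ for every relaxed schedule. By causality and Eq.(5), there is a time $T$, later than all the windows and independent of $\epsilon$ and $N$, such that

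$$
J(z)-J(z\mathbf 1_{[0,T]})\ge\int_T^\infty z\left(1-Ce^{-t/2}\right)dt\ge\frac12\int_T^\infty z\,dt .
$$

On $[0,T]$ we have $|y-r|\le C\epsilon$. Fix a small $\rho$ as in Lemma 4, and then take $\epsilon$ small. This makes $y>0$ on $[0,T]$ and $\frac34\le y\le\frac54$ on the windows.

Let $\mu$ and $\mu'$ be the restrictions of $u\,dt$ to the windows and to the rest of $[0,T]$. Their masses are uniformly bounded, and

$$
\mathcal L(\mu)+\|\mu'\|\le C\int_0^T\ell u\,dt,\qquad
|\mathcal Q(\mu+\mu')-\mathcal Q(\mu)|\le C\|\mu'\| .
$$

For every sufficiently small $\epsilon$, uniformly in $N$, Lemma 1 therefore gives

$$
J(z)-J(0)\ge\frac12\int_T^\infty z\,dt+\frac12\int_0^T\ell u\,dt+\epsilon\big[\mathcal Q(\mu)+C_1\|\mu\|\mathcal L(\mu)\big]. \tag{26}
$$

We fix such an $\epsilon$. If $N\notin\mathcal R$, the bracket is nonnegative by Lemma 4(1). The other two terms have a positive sum unless $z\equiv0$.

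**Proof for (3):** If a schedule has $J(z)<J(0)$, the bracket in Eq.(26) is negative. Some $\mu_i$ then fails to be flat on at least $(Z(N)-3)/2$ disjoint open intervals. Since $\frac34\le y\le\frac54$, each of these intervals contains a switch of $z$ or an endpoint of the window. This gives at least $(Z(N)-7)/2$ switches.

Now let $N\in\mathcal R$. Take the atomic measure $\mu$ of Lemma 4(2), with $m=|\theta|^{3L}$. At each atom, turn sensing on until the integral of $u$ equals the mass of that atom. These pulses have length $O(m)$, so they are disjoint for small $\theta$.

We estimate the terms of Eq.(6):

- The kernel $\kappa$ is Lipschitz on $[0,T]^2$, so $\mathcal Q(u\,dt)=\mathcal Q(\mu)+O(m^3)$.
- Since $y-r=O(m)$, the last term is $O(m^3)$.
- On the pulses, $\ell$ is $O(m^2)$ at $t_{\mathbf 0}$, $O(|\theta|^{6L})$ at the other parameter sites, and $O(|\theta|^{8L-8})$ at the lattice sites. Thus $\int\ell u\,dt=O(m^3)$.

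It follows that

$$
J(z)-J(0)\le m^3\left(C-c\,\epsilon|\theta|^{-2}\right)<0
$$

for small $\theta$. The net sensing duration is $O(m)$, which tends to zero. $\square$

## 5. Applications

### 5.1 Input $u=0$ when $z=0$

Fix a recursively enumerable set $\mathcal R$ that is not recursive, and consider the loop of Theorem 1.

**Proposition 1.** *For this one loop:*

1. *No algorithm decides, from a rational initial state, whether sensing pays. The same holds for whether $z\equiv0$ is locally optimal in $L^1$, and for whether there is an optimal schedule with at most one switch.*
2. *No computable function of the rational initial state bounds the least number of switches needed to improve on $z\equiv0$, whenever improvement is possible.*
3. *The set of initial states for which sensing pays is not definable in any o-minimal expansion of the real field. In particular, it has no finite description by polynomials, exponentials, logarithms and restricted analytic functions, even with real quantifiers.*

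**Proof for (1):** The first two claims follow from Theorem 1(2) and (3). For the third, let $N\ge10$. If $N\notin\mathcal R$, then $z\equiv0$ is optimal. If $N\in\mathcal R$, any optimal schedule improves on $z\equiv0$, and so has at least two switches.

**Proof for (2):** Such a function would give a computable bound on $Z(N)$. A finite search in Eq.(2) would then decide $\mathcal R$.

**Proof for (3):** Otherwise the preimage of this set under $X_0(\cdot)$ would be a finite union of points and intervals. Then $\mathcal R$ would be finite or cofinite. The last assertion uses the o-minimality of the real field with exponentiation and restricted analytic functions [14]. $\square$

**Remark 1.** By Theorem 1(1), $z\equiv0$ solves the TPBVP for every $N$, without singular intervals. The values of $N$ for which it is optimal do not form a recursively enumerable set. Hence every sound, mechanically checkable system of optimality certificates misses some of these instances, whatever order of variations it uses.

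### 5.2 Input Held Constant when $z=0$

The other formulation with a predefined gain [1, Section 3.1] is

$$
\dot X=AX+Bu,\qquad\dot u=-zK(AX+Bu),\qquad u(0)=-KX(0). \tag{27}
$$

**Proposition 2.** *Proposition 1 also holds for Eq.(27), with the same $A,B,K,s$ and the state weight $A^TQA$.*

**Proof:** The velocity $V=AX+Bu$ satisfies

$$
\dot V=(A-zBK)V,\qquad V(0)=(A-BK)X(0).
$$

Since $QB=0$, we have $X^TA^TQAX=V^TQV$. The invertible rational map $A-BK$ therefore matches the initial states of the two problems, and every schedule has the same cost in both. $\square$

## 6. Conclusion

For a predefined gain, the analytical solution of the sensing-cost problem cannot be extended to all stable single-input loops. A single loop with arbitrarily weak feedback already has an undecidable boundary between sensing and not sensing. This holds whether the input is set to zero or held constant while the sensors are off.

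The construction has very high order and a semidefinite state weight, and the savings it exhibits are very small. It does not rule out computing the optimal cost to a prescribed tolerance. It also makes no claim about low-order plants, positive definite weights, or the formulation in which $u$ is optimized jointly with $z$.
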